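# Preference-centric Linear Bandits: Minimax Regret and a Phase Transition at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear structure allows a mean-maximizing learner to handle a continuum of arms with average regret of order $T^{-1/2}$. Preference-centric bandits replace the mean by a *preference metric* (PM), a distorted expectation whose maximizer can be a mixture of arms. Their extension to linear models was left open. This paper determines the minimax regret of that extension when the reward is the inner product of the arm with an i.i.d. coefficient vector in $\mathbb R^d$ of unknown law.

The answer is the same for every nonlinear, concave, Lipschitz distortion, including those of Gini deviation and CVaR. For $d\le3$, the regret is $T^{-1/2}$ up to logarithmic factors, regardless of the number of arms. For $d\ge4$, the worst-case regret with $K$ arms is, up to constant factors,

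$$\min\Big\{K^{\frac12-\frac1{d-1}}\,T^{-\frac12},\ \ T^{-\frac2{d+1}}\Big\},$$

and the second term is the minimax regret on the unit ball. The optimal algorithm splits each observed reward into polynomial layers and shares every layer across arms at its own angular resolution. The lower bound hides a thin oscillating slab in the coefficient distribution, and it also applies to non-concave distortions. Convex distortions, for which solitary arms are optimal, admit a regret exponent on the ball that does not depend on $d$.

## 1 Introduction

In a canonical linear bandit, arms are vectors and the mean reward is linear in the arm. A sample from one arm is informative about all others, so the number of arms becomes almost irrelevant. This argument concerns means. A decision-maker who cares about tails or dispersion must compare entire reward distributions, and it is not evident how much one arm's distribution reveals about another's.

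**Preference Metric.** Tatlı, Mukherjee, Prashanth, Shanmugam, and Tajer [1] evaluate a sequence of arm selections by applying a distortion riskmetric [2] to the resulting mixture of reward distributions. They show that convex distortions are maximized by solitary arms, whereas strictly concave ones can require mixtures. Their model is unstructured, and they name lower bounds and structured models, such as linear bandits, as open directions. We address both in the linear model with parameter noise [3, Chapter 29]:

$$X_t=\langle A_t,\theta_t\rangle ,\qquad \theta_1,\theta_2,\dots\ \text{i.i.d. with unknown law }\mu .$$

**Example 1 (Volatility trading).** A trader chooses exposures $A_t$ to $d$ factors with returns $\theta_t$ and observes only the total profit. Suppose the trader values Gini deviation, given by $h(u)=u(1-u)$. Even when $\theta_t$ always equals a unit vector $e$, mixing is necessary: every solitary arm has value $0$, while alternating between $e$ and $-e$ has value $1/2$.

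**Technical Challenge of Learning from Projections.** Each arm reveals a one-dimensional projection of $\mu$, so learning a mixture is a problem of adaptive tomography. Two features govern its difficulty.

- *Sharing information.* The $n$-th reward moment is a polynomial of degree $n$ in the arm. Estimating it for all arms means fitting about $n^{d-1}$ coefficients.
- *Resolution.* A nonlinear PM is sensitive to moments of every order, but its components of degree about $n$ have amplitude only $1/n$.

These components therefore contribute a standard deviation of order $n^{(d-3)/2}/\sqrt T$. The sign of $d-3$ decides whether coarse or fine features of $\mu$ dominate the regret.

### 1.1 Literature Review

**Mixture-centric Bandits.** The closest work is [1] and its conference version [4], whose guarantees concern $K$ unrelated arms. Cassel, Mannor, and Zeevi [5] treat functionals of the empirical reward distribution when a solitary arm is optimal. Concave objectives of average outcomes, arm proportions, or mixture distributions are studied in [6, 7, 8]. Our interplay between a score and an arm selector follows the primal–dual method of Agrawal and Devanur [6].

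**Structured Bandits.** Dey, Bhore, and Ghosh [9] study prospect-theoretic values in nonparametric and kernel bandits. Cardoso and Xu [10] minimize CVaR in convex bandits, which resembles our convex-distortion case. Bandit principal component analysis [11] corresponds to the single score $x^2$. Lipschitz bandits [12] give dimension-dependent rates without using linearity. We are not aware of earlier regret bounds for mixture-optimal PMs in the present model.

**Methods.** We use least-squares reward estimates [13], variance-dependent optimism [14], and Tsallis regularization [15], which is applied to linear bandits in [16]. Telescoping across resolutions is familiar from multilevel Monte Carlo [17] and algorithmic chaining [18]. Recovering $\mu$ from projections is the subject of random-coefficient regression [19, 20], and ridge polynomials are classical in tomography [21]. Hiding a direction by matching moments is an idea from statistical-query lower bounds [22].

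### 1.2 Contributions

*Minimax regret.* We characterize the regret for all nonlinear, concave, Lipschitz distortions (Corollary 1). For $d\ge4$, the bounds match in both $K$ and $T$, with no logarithmic gap.

*Algorithm.* We give an algorithm that attains these rates on every compact arm set, with no assumption on $\mu$ beyond bounded support (Theorem 1).

*Lower bound.* We show that the polynomial dependence on $K$ arises for every nonlinear, locally Lipschitz distortion, even when exploration is free (Theorem 2). For identifying a near-optimal mixture, we match this bound up to logarithms for non-concave distortions as well, over the range of $K$ specified after Theorem 3.

Section 2 introduces the framework, Section 3 the algorithm, and Section 4 the regret bounds. Section 5 considers non-concave distortions, and Section 6 discusses applications. All proofs are in the appendices.

## 2 PM-centric Linear Bandit Framework

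**Bandit Model.** Fix $d\ge2$, and let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere of $\mathbb R^d$. The learner knows a compact arm set $\mathcal A\subseteq\mathbb B$ with $K\triangleq|\mathcal A|\le\infty$. The vectors $\theta_t$ are i.i.d. with an unknown law $\mu$ on $\mathbb B$. At time $t$, a possibly randomized policy selects $A_t\in\mathcal A$ from the past observations, and it observes only $X_t=\langle A_t,\theta_t\rangle$.

We write $G_a(x)\triangleq\mathbb P(\langle a,\theta\rangle>x)$ for the complement CDF of arm $a$. A *mixture* is a finitely supported probability measure $\alpha$ on $\mathcal A$, and $G_\alpha\triangleq\sum_a\alpha(a)G_a$.

**Preference Metric.** A distortion is a continuous function $h:[0,1]\to\mathbb R$ with $h(0)=0$. For rewards in $[-1,1]$, the PM of [1] is

$$U_h(G)\triangleq\int_{-1}^1h(G(x))\,{\rm d}x-h(1).$$

If $h$ is $L$-Lipschitz, then $|U_h|\le L$ and

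$$|U_h(G)-U_h(G')|\le L\|G-G'\|_1 ,\tag{1}$$

where $\|G-G'\|_1$ is the 1-Wasserstein distance. For a bounded function $\lambda$, we call $\phi(x)\triangleq\int_0^x\lambda$ its *score*. If $X$ has complement CDF $G$, then

$$\int_{-1}^1\lambda(x)G(x)\,{\rm d}x=\mathbb E[\phi(X)]-\phi(-1).\tag{2}$$

**Oracle Policy.** Set $V(\alpha)\triangleq U_h(G_\alpha)$. The oracle knows $\mu$, and its value is $V^\star\triangleq\sup_\alpha V(\alpha)$.

**Mixture-centric Regret.** Let $\alpha_T$ be the empirical distribution of $A_1,\dots,A_T$. As in [1], the regret of a policy $\pi$ is

$$\mathfrak R^\pi_\mu(T)\triangleq V^\star-\mathbb E[V(\alpha_T)].$$

The minimax regret is $\mathfrak R^\star(\mathcal A,T)\triangleq\inf_\pi\sup_\mu\mathfrak R^\pi_\mu(T)$. The *identification error* $\mathfrak S^\star(\mathcal A,T)$ is defined in the same way, with $\alpha_T$ replaced by any mixture that the learner recommends after $T$ rounds. Thus $\mathfrak S^\star\le\mathfrak R^\star$.

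Let $\widehat G_T$ be the empirical complement CDF of $X_1,\dots,X_T$. For each $x$, the martingale differences $\mathbf 1\{X_t>x\}-G_{A_t}(x)$ have variance at most $1/4$. Hence, for $L$-Lipschitz $h$, every policy satisfies

$$\mathbb E\big|U_h(\widehat G_T)-V(\alpha_T)\big|\le L/\sqrt T .\tag{3}$$

Throughout, $C_d$ denotes a constant depending only on $d$, and

$$\gamma\triangleq\frac12-\frac1{d-1}.$$

## 3 PM-centric Algorithm Design

In this section, $h$ is concave and $L$-Lipschitz.

### 3.1 Discretizing the Arms

Concave distortions favor spreading the reward distribution. It is therefore enough to approximate the convex hull of the arms, which takes far fewer points than approximating the arms themselves.

**Lemma 1 (Hull approximation).** *Let $\varepsilon\in[0,1]$.*

1. *If every point of $\mathcal A$ is within distance $\varepsilon$ of the convex hull of $\mathcal N\subseteq\mathbb B$, then $V^\star\le\sup_{\alpha\text{ on }\mathcal N}V(\alpha)+L\varepsilon$.*
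2. *If $\varepsilon>0$, there is such a set $\mathcal N\subseteq\mathcal A$ with $|\mathcal N|\le C_d\,\varepsilon^{-(d-1)/2}$.*

*Proof.* See Appendix A.

### 3.2 Layered Estimation

Fix a set $\mathcal N$ of $N\ge2$ arms and a distribution $p$ on $\mathcal N$ that is positive on the nonzero arms. Fix also an $L$-Lipschitz score $\phi$. From one draw $A\sim p$ and its reward $X$, we estimate

$$g(a)\triangleq\mathbb E[\phi(\langle a,\theta\rangle)]\qquad\text{for all }a\in\mathcal N .$$

Let $J\triangleq\lceil(\log_2N)/(d-1)\rceil$.

**Splitting the Score.** For each arm $a$, the function $\phi_a(y)\triangleq\phi(|a|y)$ is $L$-Lipschitz on $[-1,1]$. By Jackson's theorem [24], an $L$-Lipschitz function on $[-1,1]$ is within $6L/n$, in the uniform norm, of a polynomial of degree at most $n$.

For $0\le j<J$, let $P_{j,a}$ be such a polynomial for $\phi_a$ with $n=2^j$. Set $P_{-1,a}\triangleq0$ and $P_{J,a}\triangleq\phi_a$. The *layers* $\psi_{j,a}\triangleq P_{j,a}-P_{j-1,a}$ satisfy

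$$\phi_a=\sum_{j=0}^J\psi_{j,a},\qquad\|\psi_{j,a}\|_\infty\le18L\,2^{-j}.\tag{4}$$

**Sharing the Layers.** For $j<J$, let $\mathcal F_j$ consist of the functions $b\mapsto P(b/|b|)$ on $\mathcal N$, where $P$ is a polynomial of degree at most $2^j$. Let $\mathcal F_J$ consist of all functions on $\mathcal N$. If $0\in\mathcal N$, every function in these spaces is set to zero there.

Let $D_j\triangleq\dim\mathcal F_j$, and let $k_j(a,b)\triangleq\sum_le_l(a)e_l(b)$ for an orthonormal basis $(e_l)$ of $\mathcal F_j$ in $L^2(p)$. With $Y\triangleq X/|A|$, and $Y\triangleq0$ if $A=0$, define

$$\widehat g(a)\triangleq\sum_{j=0}^Jk_j(a,A)\,\psi_{j,a}(Y),\qquad \sigma(a)\triangleq18L\sum_{j=0}^J2^{-j}\sqrt{k_j(a,a)}.\tag{5}$$

Only the last and smallest layer is estimated separately for each arm.

**Lemma 2 (Layered estimator).** *For every $\mu$ and $a\in\mathcal N$, we have $\mathbb E[\widehat g(a)]=g(a)$ and $\mathbb E[\widehat g(a)^2]\le\sigma(a)^2$. Moreover, $D_j\le2^{d+j(d-1)}$, and for every $\beta\in(0,1)$,*

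$$\sum_ap(a)^{1+\beta}\sigma(a)^2\le L^2\Lambda^2,\qquad\text{where}\quad\Lambda\triangleq18\sum_{j=0}^J2^{-j}D_j^{(1-\beta)/2}.\tag{6}$$

*Proof.* See Appendix B.

### 3.3 PM-centric Layered Estimation for Mixtures (PM-LE-M)

The algorithm maintains a distribution $p_t$ on $\mathcal N$ and a function $\lambda_t:[-1,1]\to[-L,L]$ with score $\phi_t$. Its parameters are $\beta\in(0,1/2]$ and

$$\eta\triangleq\frac1{L\Lambda}\sqrt{\frac{N^\beta}{12\beta T}} .$$

**Selecting Arms.** Let $\widehat g_t$ and $\sigma_t$ be given by (5) with $(p,\phi)=(p_t,\phi_t)$. With the threshold $c_t(a)\triangleq p_t(a)^{-\beta}/(8\eta)$, form the optimistic estimate

$$y_t(a)\triangleq\begin{cases}\min\{\widehat g_t(a),c_t(a)\}+\sigma_t(a)^2/c_t(a),&\text{if }\sigma_t(a)\le c_t(a),\\ c_t(a),&\text{otherwise.}\end{cases}\tag{7}$$

Let $B$ be the Bregman divergence of $R(p)\triangleq-\sum_ap(a)^{1-\beta}/(\beta(1-\beta))$. The next distribution is

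$$p_{t+1}\triangleq\arg\max_p\ \big\{\eta\langle p,y_t\rangle-B(p,p_t)\big\},\tag{8}$$

where the maximum is over distributions on $\mathcal N$. Every $p_t$ has full support.

**Tracking Mixtures.** Let $u_t(x)$ be the smallest maximizer of $h(u)-\lambda_t(x)u$ over $u\in[0,1]$. With ${\rm clip}$ denoting projection onto $[-L,L]$, set

$$\lambda_{t+1}(x)\triangleq{\rm clip}\Big(\lambda_t(x)-\frac L{\sqrt T}\big(\mathbf 1\{X_t>x\}-u_t(x)\big)\Big).\tag{9}$$

This lowers the marginal value of reward levels that have been exceeded too often. The mixing coefficients are never discretized.

> **Algorithm 1: PM-LE-M**
>
> 1. **Input:** horizon $T$, finite set $\mathcal N\subseteq\mathcal A$, parameter $\beta$.
> 2. **Initialize:** $p_1$ uniform on $\mathcal N$, and $\lambda_1\equiv0$.
> 3. **For** $t=1,\dots,T$:
>    - draw $A_t\sim p_t$ and observe $X_t$;
>    - compute $y_t$ from (5) and (7);
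>    - update $p_t$ by (8) and $\lambda_t$ by (9).

**Discussion.** The estimates in (5) can be large in either direction. The usual remedy is forced exploration, whose cost is proportional to the amplitude of a layer. The cost of (7) is proportional to the squared amplitude, which is what the optimal exponent requires.

## 4 Regret Analysis

**Theorem 1 (PM-LE-M).** *Let $h$ be concave and $L$-Lipschitz, and let $T\ge2$. There is a choice of $\mathcal N$ and $\beta$, depending only on $\mathcal A$, $d$, and $T$, such that for every $\mu$ the regret of PM-LE-M is at most*

$$\begin{cases}C_dL\,(\log T)^{d-3/2}\,T^{-1/2},&d\in\{2,3\},\\[2pt] C_dL\min\big\{K^\gamma T^{-1/2},\ T^{-2/(d+1)}\big\},&d\ge4 .\end{cases}$$

*Proof.* See Appendix C.

**Proof sketch.** The update (9) reduces the problem to competing with a fixed mixture under a sequence of Lipschitz scores. For $d\ge4$, the finest layer dominates (6), and the regret against mixtures on $\mathcal N$ is of order $N^\gamma/\sqrt T$. Lemma 1 adds $N^{-2/(d-1)}$, and the two terms balance at $N=T^{(d-1)/(d+1)}$.

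**Theorem 2 (Lower bound).** *Let $h$ be a nonlinear distortion that is locally Lipschitz on $(0,1)$. There are $c>0$ and $n_0$, depending only on $d$ and $h$, with the following property. For every $n\ge n_0$ there is a set $\mathcal V_n\subset\mathbb S$ of $n$ points such that, for all $T$ and all compact $\mathcal A$ with $\mathcal V_n\subseteq\mathcal A\subseteq\mathbb S$,*

$$\mathfrak S^\star(\mathcal A,T)\ge c\min\big\{n^{-2/(d-1)},\ n^\gamma T^{-1/2}\big\}.$$

*If $h$ is concave and Lipschitz, the same holds whenever $\mathcal V_n\subseteq\mathcal A\subseteq\mathbb B$.*

*Proof.* See Appendix D.

**Proof sketch.** We start from a rotation-invariant law and perturb it inside a slab of thickness $r$ orthogonal to a hidden direction. The perturbation has vanishing moments, so it is essentially invisible from angles much larger than $r$. A concentration of mass near the origin serves two purposes. It makes the PM respond to the perturbation with a gain of order $r^2$. It also masks the perturbation, reducing the information per sample from $r$ to $r^2$. The learner must search $r^{1-d}$ directions at a cost of $r^{-2}$ samples each.

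**Corollary 1 (Minimax regret).** *Let $h$ be nonlinear, concave, and Lipschitz, and let $T\ge2$. If $d\ge4$ and $K\ge n_0$, then, up to factors depending only on $d$ and $h$,*

$$\sup_{|\mathcal A|\le K}\mathfrak R^\star(\mathcal A,T)\asymp\min\big\{K^\gamma T^{-1/2},\ T^{-2/(d+1)}\big\},\qquad\mathfrak R^\star(\mathbb B,T)\asymp T^{-2/(d+1)}.$$

*If $d\in\{2,3\}$, both quantities lie between constant multiples of $T^{-1/2}$ and $(\log T)^{d-3/2}T^{-1/2}$. The same statements hold for $\mathfrak S^\star$.*

*Proof.* See Appendix D.5.

**Unknown Horizon.** The bounds in Appendix C show that, at every $t\le T$, the quantity $t\,\mathfrak R^\pi_\mu(t)$ is at most $T$ times the bound of Theorem 1. Since $V$ is concave, these unnormalized regrets are subadditive over epochs. Restarting on epochs of doubling length therefore gives an anytime algorithm with the same rates.

**Realized Rewards.** One may instead compare $\mathbb E[U_h(\widehat G_T)]$ with its value under the best policy that knows $\mu$, as in [5]. By (3), and by sampling i.i.d. from near-optimal mixtures, this changes the regret by at most $2L/\sqrt T$. The rate $T^{-2/(d+1)}$ on the ball is therefore also optimal for that criterion when $d\ge4$.

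**Additive Noise.** Let $\mathcal A=\mathbb B$ and $X_t=\langle A_t,\theta_t\rangle+\xi_t$, where the pairs $(\theta_t,\xi_t)$ are i.i.d. and $|\theta_t|+|\xi_t|\le1$. Choose $\mathcal N\subset\mathbb S$. For a polynomial $\psi$, the map $b\mapsto\mathbb E[\psi(\langle b,\theta\rangle+\xi)]$ remains a polynomial, so Lemmas 1 and 2 and Theorem 1 are unchanged. Corollary 1 for the ball thus extends to this larger class, which contains $\xi=0$.

## 5 Beyond Concave Distortions

The layered estimator does not use concavity. It also identifies near-optimal mixtures for distortions with both convex and concave parts.

**Theorem 3 (Mixture identification).** *Suppose that $h(u)=\int_0^uh'$, and that $M\triangleq\sup|h'|+{\rm var}(h')$ is finite, where ${\rm var}$ denotes total variation. For every $\mathcal A$ with $2\le K<\infty$, a non-adaptive design achieves*

$$\mathfrak S^\star(\mathcal A,T)\le C_dM\,K^{\max\{\gamma,0\}}\,T^{-1/2}\log^2(KT).$$

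*Proof.* See Appendix E.

For every nonlinear $h$ of this kind, Theorems 2 and 3 match up to logarithms in the worst case over arm sets. This holds for all $K\ge n_0$ when $d\le3$, and for $n_0\le K\le T^{(d-1)/(d+1)}$ when $d\ge4$.

On the ball, the distinction drawn in [1] between solitary and mixture optimality reappears as a distinction between regret exponents.

**Proposition 1 (Convex distortions).** *If $h$ is convex and $L$-Lipschitz, then $\mathfrak R^\star(\mathbb B,T)\le CLd^{2.5}\,T^{-1/5}\log T$ for all $T\ge2$, where $C$ is a universal constant.*

*Proof.* See Appendix F.

We do not claim that $1/5$ is optimal. The point is that it does not depend on $d$, whereas the optimal exponent tends to zero with $d$ for every nonlinear, concave, Lipschitz distortion.

## 6 Application to Risk-sensitive Bandits

Corollary 1 covers the following PMs listed in [1]: Gini deviation, mean–median deviation, the inter-ES range, upper-tail CVaR, dual power, and the nonlinear quadratic PMs.

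**Performance Comparison.** Table 1 compares PM-LE-M with two natural reductions to unrelated arms. Both are granted regret $\sqrt{N/T}$ on $N$ arms. The first uses a Lipschitz discretization of the sphere, with bias $N^{-1/(d-1)}$. The second uses Lemma 1, with bias $N^{-2/(d-1)}$. Neither attains the optimal exponent in any dimension $d\ge2$.

*Table 1: Exponent $e$ of the regret $T^{-e}$ on the unit ball, ignoring logarithms.*

| Method | $d=2$ | $d=3$ | $d=4$ | $d\ge4$ |
|---|---|---|---|---|
| Lipschitz discretization | $1/3$ | $1/4$ | $1/5$ | $1/(d+1)$ |
| Hull approximation, unrelated arms | $2/5$ | $1/3$ | $2/7$ | $2/(d+3)$ |
| PM-LE-M and the lower bound | $1/2$ | $1/2$ | $2/5$ | $2/(d+1)$ |

**Hölder Distortions.** The proportional hazard transform and Wang's right-tail deviation are concave but not Lipschitz. Theorem 2 applies to them on the sphere.

For an upper bound, let $h$ be concave and $q$-Hölder with constant $L$, and let $s\le1/2$. Replace $h$ by its chords on $[0,s]$ and $[1-s,1]$. The new distortion is concave and $Ls^{q-1}$-Lipschitz, and it is uniformly within $Ls^q$ of $h$. If $\mathfrak r$ denotes the bound of Theorem 1 for $L=1$, then taking $s=\min\{\mathfrak r,1/2\}$ gives regret $O(L\mathfrak r^q)$. This does not match the lower bound.

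## 7 Concluding Remarks

For the mean, linearity essentially removes the dependence of the regret on the number of arms. For nonlinear, concave, Lipschitz distortions, it does so only up to dimension three. In higher dimensions it reduces the factor $\sqrt K$ by $K^{1/(d-1)}$, and no algorithm can do better in the worst case.

Several questions remain open:

- the logarithmic factors for $d\le3$, and the dependence of the constants on $d$;
- the exact regret exponents for Hölder distortions and for non-concave distortions;
- the rates under a prescribed smooth additive noise, which our lower bound does not cover.

## Organization of the Appendix

Appendices A and B prove the two lemmas. Appendix C analyzes PM-LE-M. Appendix D proves the lower bound and Corollary 1. Appendices E and F prove the results of Section 5.

## A Proof of Lemma 1

**Part 1.** For each arm $a$, choose a mixture $\kappa_a$ on $\mathcal N$ whose barycenter is within $\varepsilon$ of $a$. Given $\alpha$, let $\alpha'\triangleq\sum_a\alpha(a)\kappa_a$.

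Let $h'$ be a nonincreasing selection of supergradients of $h$ with values in $[-L,L]$. The function $\lambda\triangleq h'\circ G_{\alpha'}$ is nondecreasing, so its score $\phi$ is convex and $L$-Lipschitz. By concavity of $h$ and (2),

$$V(\alpha)-V(\alpha')\le\int\lambda\,(G_\alpha-G_{\alpha'})=\sum_a\alpha(a)\,\mathbb E\Big[\phi(\langle a,\theta\rangle)-\sum_b\kappa_a(b)\phi(\langle b,\theta\rangle)\Big]\le L\varepsilon .$$

The last step uses Jensen's inequality and $|\theta|\le1$.

**Part 2.** The Bronshtein–Ivanov theorem [23] states that every compact convex subset of $\mathbb B$ is within Hausdorff distance $\varepsilon/2$ of a polytope with at most $C_d\varepsilon^{-(d-1)/2}$ vertices. Apply it to the convex hull of $\mathcal A$, and move each vertex to a nearest point of that hull. By Carathéodory's theorem, each moved vertex is a convex combination of at most $d+1$ arms. Let $\mathcal N$ collect these arms. ∎

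## B Proof of Lemma 2

The kernel $k_j$ satisfies

$$f(a)=\sum_bp(b)k_j(a,b)f(b)\quad(f\in\mathcal F_j),\qquad\sum_bp(b)k_j(a,b)^2=k_j(a,a).\tag{10}$$

**Mean.** For $a=0$, both $\widehat g(a)$ and $g(a)$ vanish. Fix $a\neq0$, and put $f_j(b)\triangleq\mathbb E[\psi_{j,a}(\langle b/|b|,\theta\rangle)]$ for $b\ne0$, with $f_j(0)\triangleq0$.

For $j<J$, the layer $\psi_{j,a}$ is a polynomial of degree at most $2^j$, so $f_j\in\mathcal F_j$. Trivially $f_J\in\mathcal F_J$. Since $\theta$ is independent of $A$, (10) and (4) give

$$\mathbb E[\widehat g(a)]=\sum_j\sum_bp(b)k_j(a,b)f_j(b)=\sum_jf_j(a)=g(a).$$

**Second Moment.** By (4) and (10), the $j$-th summand of $\widehat g(a)$ has $L^2$ norm at most $18L2^{-j}\sqrt{k_j(a,a)}$. Minkowski's inequality gives $\mathbb E[\widehat g(a)^2]\le\sigma(a)^2$.

**Dimensions.** On $\mathbb S$, polynomials of degree at most $n$ are spanned by homogeneous polynomials of degrees $n$ and $n-1$. Their space therefore has dimension at most $2(n+1)^{d-1}$. This gives the bound on $D_j$ for $j<J$. For $j=J$, use $D_J\le N\le2^{J(d-1)}$.

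**Proof of (6).** Let $w_j(a)\triangleq p(a)k_j(a,a)$. Orthonormality gives $\sum_aw_j(a)=D_j$. The second identity in (10) gives $p(a)k_j(a,a)^2\le k_j(a,a)$, so $w_j(a)\le1$. By Hölder's inequality,

$$\sum_ap(a)^{1+\beta}k_j(a,a)=\sum_ap(a)^\beta w_j(a)\le\Big(\sum_aw_j(a)^{1/(1-\beta)}\Big)^{1-\beta}\le D_j^{1-\beta}.$$

Minkowski's inequality with the weights $p(a)^{1+\beta}$ now yields (6). ∎

## C Proof of Theorem 1

The case $N=1$ requires no learning, so let $N\ge2$. We show that every mixture $\alpha$ on $\mathcal N$ satisfies

$$V(\alpha)-\mathbb E[V(\alpha_T)]\le14L\Lambda\sqrt{\frac{N^\beta}{\beta T}}+\frac{3L}{\sqrt T}.\tag{11}$$

If $\eta>1/(8L)$, the right-hand side exceeds $2L$, because $\Lambda\ge18$. Then (11) is trivial, so assume $\eta\le1/(8L)$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Put $g_t(a)\triangleq\mathbb E_t[\phi_t(\langle a,\theta_t\rangle)]$. Then $|g_t(a)|\le L\le c_t(a)$.

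### C.1 Optimistic Estimates

We suppress $t$ and $a$, and claim that

$$g\le\mathbb E_t[y]\le g+16\eta\,p^\beta\sigma^2,\qquad\mathbb E_t[y^2]\le4\sigma^2,\qquad\eta y\le p^{-\beta}/4 .\tag{12}$$

Suppose $\sigma\le c$. Since $0\le\widehat g-\min\{\widehat g,c\}\le\widehat g^{\,2}/c$, Lemma 2 gives $g\le\mathbb E_t[y]\le g+\sigma^2/c$. Moreover, $\mathbb E_t[y^2]\le2\sigma^2+2\sigma^4/c^2\le4\sigma^2$ and $y\le2c$.

Suppose $\sigma>c$. Then $y=c$, so $g\le y\le g+2c\le g+2\sigma^2/c$ and $y^2\le\sigma^2$.

Substituting $1/c=8\eta p^\beta$ proves (12) in both cases.

### C.2 Arm Selection Regret

The optimality condition for (8) gives

$$\eta\langle\alpha-p_t,y_t\rangle\le B(\alpha,p_t)-B(\alpha,p_{t+1})+\big[\eta\langle p_{t+1}-p_t,y_t\rangle-B(p_{t+1},p_t)\big].$$

We bound the bracket one coordinate at a time. The one-dimensional regularizer has second derivative $s^{-1-\beta}$, which is at least $p^{-1-\beta}/4$ for $s\in(0,2p]$.

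Consider the concave function $s\mapsto\eta y(s-p)-B(s,p)$. Its derivative at $s=2p$ is at most $\eta y-p^{-\beta}/4$, which is nonpositive by (12). Its supremum over $s\ge0$ is therefore attained in $[0,2p]$, and it is at most

$$\sup_s\Big\{\eta y(s-p)-\tfrac18p^{-1-\beta}(s-p)^2\Big\}=2\eta^2p^{1+\beta}y^2 .$$

Since $p_1$ is uniform, $B(\alpha,p_1)=R(\alpha)-R(p_1)\le2N^\beta/\beta$. Sum over $t$, take expectations, and use (12) and (6). The second moments contribute $8\eta TL^2\Lambda^2$, and the bias contributes $16\eta TL^2\Lambda^2$. Hence

$$\mathbb E\sum_{t=1}^T\langle\alpha-p_t,g_t\rangle\le\frac{2N^\beta}{\eta\beta}+24\eta TL^2\Lambda^2\le14L\Lambda\sqrt{\frac{TN^\beta}\beta}.\tag{13}$$

### C.3 Tracking Error

Let $h^*(\lambda)\triangleq\max_{u\in[0,1]}\{h(u)-\lambda u\}$. Since $h$ is concave and $L$-Lipschitz,

$$h(u)=\min_{|\lambda|\le L}\{\lambda u+h^*(\lambda)\}.\tag{14}$$

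For each fixed $x$, (9) is projected subgradient descent on the convex losses $\lambda\mapsto\lambda\mathbf 1\{X_t>x\}+h^*(\lambda)$. Their subgradients $\mathbf 1\{X_t>x\}-u_t(x)$ lie in $[-1,1]$.

With step size $z$ and initial point $0$, the regret of this method against any $\lambda\in[-L,L]$ is at most $L^2/(2z)+zT/2$, for every sequence of losses [25]. Taking $z=L/\sqrt T$ and using (14),

$$\sum_{t=1}^T\big[\lambda_t(x)\mathbf 1\{X_t>x\}+h^*(\lambda_t(x))\big]\le Th(\widehat G_T(x))+L\sqrt T .$$

Put $m_t\triangleq\int_{-1}^1h^*(\lambda_t(x))\,{\rm d}x-\phi_t(-1)-h(1)$. Integrating over $x\in[-1,1]$ gives

$$\sum_{t=1}^T\big[\phi_t(X_t)+m_t\big]\le TU_h(\widehat G_T)+2L\sqrt T .\tag{15}$$

By (14) and (2), we also have $V(\alpha)\le\langle\alpha,g_t\rangle+m_t$ for every $t$. Since $\mathbb E_t[\phi_t(X_t)]=\langle p_t,g_t\rangle$, this inequality together with (13), (15), and (3) proves (11).

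### C.4 Choosing $\mathcal N$ and $\beta$

For $d\ge4$, take $\beta=1/4$. Since $3(d-1)/8>1$ and $2^J\le2N^{1/(d-1)}$,

$$\Lambda\le C_d\sum_{j=0}^J2^{j(3(d-1)/8-1)}\le C_dN^{3/8-1/(d-1)}.$$

Thus (11) is at most $C_dLN^\gamma T^{-1/2}$. If $K\le T^{(d-1)/(d+1)}$, take $\mathcal N=\mathcal A$. Otherwise apply Lemma 1 with $\varepsilon=T^{-2/(d+1)}$. Then $N\le C_dT^{(d-1)/(d+1)}$, and both (11) and $L\varepsilon$ are at most $C_dLT^{-2/(d+1)}$.

For $d\le3$, apply Lemma 1 with $\varepsilon=T^{-1/2}$, and take $\beta=1/(2+\log N)$. Then $N^\beta\le{\rm e}$. Also $\Lambda\le C_d$ for $d=2$, and $\Lambda\le C_d\log N$ for $d=3$. Substituting into (11) completes the proof. ∎

## D Proof of Theorem 2

In this appendix, $c$ and $C$ denote positive constants depending only on $d$ and $h$. Since $h$ is continuous and nonlinear, we can fix $\kappa\in(0,1)$ such that $h$ is not affine on $(\kappa/2,1-\kappa/2)$. The scale $r>0$ will be small.

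### D.1 The Reference Instance

Let $\Theta$ be uniform on $\mathbb B$, and let $f$ be the density of its first coordinate $\Theta_1$. The function $f$ is continuous, even, nonincreasing in $|x|$, and positive on $(-1,1)$. Independently, let $\rho\ge1$ satisfy $\mathbb P(\rho>s)=1/s$ for $s\geq1$.

Let $Z=1$ with probability $\kappa$, and $Z=\min\{r\rho,1\}$ otherwise. Define $\mu_0$ as the law of $Z\Theta$. Its density is at least $\kappa/{\rm vol}(\mathbb B)$ on $\mathbb B$.

Under $\mu_0$, all unit arms have the same complement CDF $G_0$ and the same density $f_0(x)=\mathbb E[f(x/Z)/Z]$. We claim that

$$f_0(x)\ge c\,r/\tau^2\qquad\text{whenever }\tau\ge r\text{ and }|x|\le\min\{\tau,1/2\}.\tag{16}$$

If $\tau\le1/4$, the event $2\tau\le Z\le4\tau$ has probability at least $(1-\kappa)r/(4\tau)$, and on it $f(x/Z)/Z\ge f(1/2)/(4\tau)$. If $\tau>1/4$, use $f_0(x)\ge\kappa f(1/2)$. This proves (16).

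Put $\Gamma_r(y)\triangleq G_0(ry)$ and $\rho_r\triangleq\min\{\rho,1/r\}$. Then $\Gamma_r(0)=1/2$ and

$$-\Gamma_r'(y)=\kappa rf(ry)+(1-\kappa)\,\mathbb E[f(y/\rho_r)/\rho_r].$$

As $r\to0$, the function $\Gamma_r$ therefore converges in $C^1$ on compact sets to

$$\Gamma(y)\triangleq\kappa/2+(1-\kappa)\,\mathbb P(\rho\Theta_1>y).$$

This limit has a strictly negative derivative and maps $\mathbb R$ onto $(\kappa/2,1-\kappa/2)$.

The function $h'\circ\Gamma$ is bounded and is not almost everywhere constant. It is therefore not a polynomial, so its $d$-th distributional derivative is nonzero. Consequently, there is a smooth function $\zeta$, compactly supported in some interval $(-R,R)$, such that $\Psi\triangleq\zeta^{(d)}$ satisfies

$$c_1\triangleq\int h'(\Gamma(y))\,\Psi(y)\,{\rm d}y>0 .\tag{17}$$

The function $\Psi$ does not depend on $r$.

### D.2 The Perturbed Instances

Fix a smooth radial probability density $\chi$ on $\mathbb R^{d-1}$, supported in the ball of radius $1/4$. Let $\chi_1$ be its one-dimensional marginal. For $v\in\mathbb S$, identify $v^\perp$ with $\mathbb R^{d-1}$ and define

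$$\Delta_v(\theta)\triangleq-\delta\,\Psi'\big(\langle v,\theta\rangle/r\big)\,\chi\big(\theta-\langle v,\theta\rangle v\big).$$

Assume $r\le\min\{1/2,1/(4R)\}$. Then $\Delta_v$ is supported in $\{|\theta|\le1/2\}$ and has integral zero.

Choose $\delta_0\le1$ such that $|\Delta_v|\le\kappa/(2\,{\rm vol}(\mathbb B))$ whenever $0<\delta\le\delta_0$. Then $\mu_v\triangleq\mu_0+\Delta_v\,{\rm d}\theta$ is a probability measure on $\mathbb B$, and $\mu_v\ge\mu_0/2$. A superscript $v$ or $0$ will indicate the instance.

For a unit arm $a$ at angle $\omega\in[0,\pi]$ from $v$, put

$$\tau\triangleq\max\{r,\sin\omega\},\qquad w(a,v)\triangleq(r/\tau)^d .$$

For other arms, set $w(a,v)\triangleq w(a/|a|,v)$ if $a\ne0$, and $w(0,v)\triangleq0$.

**Lemma 3 (Localization).** *For every $a\in\mathbb B$,*

$$\|G_a^v-G_a^0\|_1\le C\delta r^2w(a,v),\qquad{\rm KL}(G_a^0\,\|\,G_a^v)\le C\delta^2r^2w(a,v).$$

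*Proof.* Shrinking a nonzero arm preserves the divergence and reduces the distance, and the zero arm is trivial. So let $|a|=1$.

The change in the reward law is the image of the signed measure $-\delta r\,\Psi'(y)\chi_1(z)\,{\rm d}y\,{\rm d}z$ under the map

$$(y,z)\mapsto ry\cos\omega+z\sin\omega .$$

Its density $\nu$ has integral zero and is supported in $|x|\le\min\{(R+1)\tau,1/2\}$.

If $\sin\omega\le r$, then $|\cos\omega|\ge1/2$, and changing variables in $y$ gives $|\nu|\le2\delta\|\Psi'\|_\infty$. If $\sin\omega>r$, then $\tau=\sin\omega$ and

$$\nu(x)=-\frac{\delta r}\tau\int\zeta^{(d+1)}(y)\,\chi_1\Big(\frac{x-ry\cos\omega}\tau\Big)\,{\rm d}y .$$

Each of $d+1$ integrations by parts contributes a factor of at most $r/\tau$. In both cases, therefore,

$$\|\nu\|_\infty\le C\delta\,(r/\tau)^{d+2}.$$

Since the support has length at most $C\tau$, we obtain $\|G_a^v-G_a^0\|_1\le C\tau^2\|\nu\|_\infty\le C\delta r^2(r/\tau)^d$.

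For the divergence, use the chi-square bound, the inequality $f_0+\nu\ge f_0/2$, and (16) with $(R+1)\tau$ in place of $\tau$:

$${\rm KL}(G_a^0\,\|\,G_a^v)\le2\int\frac{\nu^2}{f_0}\le C\,\tau\,\|\nu\|_\infty^2\,\frac{\tau^2}r\le C\delta^2r^2(r/\tau)^{2d+1}.\qquad∎$$

### D.3 Values of Mixtures

**Lemma 4 (Value gap).** *There is $r_0>0$ such that, for $r\le r_0$ and $\delta\le\delta_0$,*

$$U_h(G_v^v)\ge U_h(G_0)+\tfrac12c_1\delta r^2 .\tag{18}$$

*Moreover, every mixture $\alpha$ on $\mathbb S$ satisfies*

$$V^v(\alpha)\le U_h(G_0)+C\delta r^2\sum_a\alpha(a)w(a,v).\tag{19}$$

*If $h$ is concave and Lipschitz, (19) holds for all mixtures on $\mathbb B$.*

*Proof.* For the arm $v$ itself, $G_v^v(x)=G_0(x)+\delta r\,\Psi(x/r)$. Substituting $x=ry$ gives

$$\frac{U_h(G_v^v)-U_h(G_0)}{\delta r^2}=\int_0^1\!\int_{-R}^Rh'\big(\Gamma_r(y)+s\delta r\Psi(y)\big)\,\Psi(y)\,{\rm d}y\,{\rm d}s .$$

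As $r\to0$, the maps $y\mapsto\Gamma_r(y)+s\delta r\Psi(y)$ converge to $\Gamma$ in $C^1([-R,R])$, uniformly in $s$ and $\delta$. For small $r$ they are thus diffeomorphisms onto their images.

Use each such map as a change of variable in the inner integral. The result is the integral of $h'(u)$ against a weight. These weights converge uniformly, and their supports lie in a fixed compact subset of $(0,1)$, where $h'$ is bounded. Hence the displayed expression converges to $c_1$ by (17), uniformly in $\delta$. This proves (18).

For a mixture on $\mathbb S$, the difference $G_\alpha^v-G_0$ vanishes outside $[-1/2,1/2]$. On that interval, both functions take values in $[c,1-c]$, where $c=\frac\kappa2\mathbb P(\Theta_1>1/2)$. Since $h$ is Lipschitz on $[c,1-c]$, Lemma 3 gives (19).

Finally, let $h$ be concave and Lipschitz. Part 1 of Lemma 1, with $\mathcal N=\mathbb S$ and $\varepsilon=0$, gives $V^0(\alpha)\le U_h(G_0)$ for every mixture on $\mathbb B$. Now (19) follows from (1) and Lemma 3. ∎

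### D.4 Change of Measure

For a sufficiently small constant $c_2>0$ depending only on $d$, the sphere contains a set $\mathcal V_n$ of $n$ points that are $r$-separated, where $r\triangleq c_2n^{-1/(d-1)}$.

For a unit arm $a$, the points $v$ with $\sin\omega\le2^kr$ lie in two caps around $\pm a$. At most $C2^{k(d-1)}$ of them belong to $\mathcal V_n$. Summing over $k\ge0$ gives

$$\sum_{v\in\mathcal V_n}w(a,v)\le C\qquad\text{for every }a\in\mathbb B .\tag{20}$$

Fix a learner with recommendation $\widehat\alpha$, and let $W_v\triangleq\sum_a\widehat\alpha(a)w(a,v)\in[0,1]$. Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of the history and the recommendation. By (20), $\sum_v\mathbb E_0[W_v]\le C$. By the chain rule, Lemma 3, and (20),

$$\sum_{v\in\mathcal V_n}{\rm KL}(\mathbb P_0\,\|\,\mathbb P_v)\le C\delta^2r^2\,\mathbb E_0\sum_{t=1}^T\sum_{v\in\mathcal V_n}w(A_t,v)\le C\delta^2r^2T .$$

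Pinsker's inequality and the Cauchy–Schwarz inequality give

$$\frac1n\sum_v\mathbb E_v[W_v]\le\frac Cn+C\delta r\sqrt{\frac Tn}.$$

Since $\mathcal V_n\subseteq\mathcal A$, Lemma 4 shows that the identification error, averaged over $v$, is at least

$$\delta r^2\Big(\frac{c_1}2-\frac{C_1}n-C_1\delta r\sqrt{\frac Tn}\Big)$$

for a constant $C_1$.

Choose $n_0$ so that $n\ge n_0$ implies both $r\le r_0$ and $C_1/n\le c_1/8$. Take

$$\delta\triangleq\min\Big\{\delta_0,\ \frac{c_1}{8C_1r}\sqrt{\frac nT}\Big\}.$$

The averaged error is then at least $c_1\delta r^2/4\ge c\min\{r^2,\,r\sqrt{n/T}\}$. Substituting $r=c_2n^{-1/(d-1)}$ proves Theorem 2. ∎

### D.5 Proof of Corollary 1

The upper bounds are Theorem 1.

For $d\ge4$, let $n_1\triangleq\max\{n_0,\lceil T^{(d-1)/(d+1)}\rceil\}$. Every $n\le n_1$ satisfies $n^{-2/(d-1)}\ge cT^{-2/(d+1)}$, and $n_1^\gamma T^{-1/2}\ge T^{-2/(d+1)}$. Apply Theorem 2 with $n=\min\{K,n_1\}$ and $\mathcal A=\mathcal V_n$ for the first claim. Apply it with $n=n_1$ and $\mathcal A=\mathbb B$ for the second.

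For $d\le3$, take $n=n_0$. ∎

## E Proof of Theorem 3

**Design.** Take $\mathcal N=\mathcal A$. The Kiefer–Wolfowitz theorem [26] states that, for a $D$-dimensional space of functions on a finite set, some distribution $p$ satisfies $f(a)^2\le D\|f\|_{L^2(p)}^2$ for every $f$ in the space and every point $a$.

Let $p$ be the average of these distributions for $\mathcal F_0,\dots,\mathcal F_J$. The distribution for $\mathcal F_J$ makes $p$ positive on all nonzero arms. Since $k_j(a,a)=\sup\{f(a)^2:f\in\mathcal F_j,\ \|f\|_{L^2(p)}\le1\}$, we have $k_j(a,a)\le(J+1)D_j$. For every 1-Lipschitz score, it follows that

$$\sigma(a)\le\sigma_{\max}\triangleq C_dK^{\max\{\gamma,0\}}\log^{3/2}K .$$

Draw all $T$ arms independently from $p$.

**Estimation.** Let $m_a(z)\triangleq\mathbb E[(\langle a,\theta\rangle-z)_+]$, which is 1-Lipschitz in $z$. For each arm $a$ and each multiple $z$ of $1/T$ in $[-1,1]$, apply Lemma 2 to the score $(x-z)_+-(-z)_+$. After adding $(-z)_+$, this gives $T$ independent unbiased estimates of $m_a(z)$, each with variance at most $\sigma_{\max}^2$.

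Take the median of their means over $\lceil8\log(3KT^2)\rceil$ equal blocks. If $T$ is smaller than the number of blocks, the theorem is trivial. By the inequalities of Chebyshev and Hoeffding and a union bound, with probability at least $1-1/T$ all these estimates have error at most

$$\epsilon\triangleq C\sigma_{\max}\sqrt{\log(KT)/T}.$$

Choose a law $\widehat\mu$ on $\mathbb B$ that minimizes the largest discrepancy from the estimates. It exists by weak compactness. On the event above, its functions $\widehat m_a$ satisfy $\|\widehat m_a-m_a\|_\infty\le2\epsilon+2/T$ for all $a$. Recommend a mixture that is optimal under $\widehat\mu$.

**Values.** For any mixture, let $G$ and $G'$ be its complement CDFs under $\mu$ and $\widehat\mu$. Then

$$U_h(G)-U_h(G')=\int\lambda\,(G-G'),\qquad\lambda(x)\triangleq\int_0^1h'\big(sG(x)+(1-s)G'(x)\big)\,{\rm d}s .$$

Each function $sG+(1-s)G'$ is monotone, so $\sup|\lambda|+{\rm var}(\lambda)\le M$. The function $z\mapsto\int_z^1(G-G')$ is an average of the functions $m_a-\widehat m_a$. Integration by parts therefore gives

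$$|U_h(G)-U_h(G')|\le M(2\epsilon+2/T).$$

The recommended mixture loses at most twice this amount. The complementary event contributes at most $2M/T$. ∎

## F Proof of Proposition 1

Since $U_h$ is convex in $G$, a solitary arm is optimal, as shown in [1]. Let $n\triangleq\lceil T^{2/5}\rceil$. We may assume $n^2\le T$, since otherwise $T$ is bounded and the claim is trivial.

Divide the first $n^2$ rounds into $n$ blocks of length $n$. Let $f_i(a)$ be the PM of the empirical distribution of $\langle a,\theta_t\rangle$ over block $i$. Playing $a$ throughout the block reveals $f_i(a)$.

The PM of sorted values $x_{(1)}\le\dots\le x_{(n)}$ equals

$$\sum_{k=1}^n\Big[h\Big(\frac{n-k+1}n\Big)-h\Big(\frac{n-k}n\Big)\Big]x_{(k)} .$$

For convex $h$, the weights are nonincreasing in $k$. By the rearrangement inequality, $f_i$ is a minimum of linear functions of $a$, and is therefore concave. The functions $f_i$ are i.i.d. and bounded by $L$. By (3), their mean $\bar f$ satisfies $|\bar f(a)-U_h(G_a)|\le L/\sqrt n$.

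For any $n\ge2$ convex losses from $\mathbb B$ to $[0,1]$ fixed in advance, there is a bandit algorithm, independent of the losses, with expected regret at most $Cd^{2.5}\sqrt n\log n$ [27]. Apply it to the blocks after rescaling, and let $\bar a$ be the average of its $n$ arms. Concavity of $\bar f$ gives

$$V^\star-\mathbb E[U_h(G_{\bar a})]\le\frac{2L}{\sqrt n}+\frac{CLd^{2.5}\log n}{\sqrt n}.$$

Play $\bar a$ in all remaining rounds. By (1), the first $n^2$ rounds change the PM by at most $2Ln^2/T$. Substituting the value of $n$ proves the claim. ∎
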